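# Listing all nondominated points in order with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact algorithms for multi-objective integer programs save solver calls by remembering earlier points and models. We ask how much memory is needed. We fix the number $p\ge3$ of objectives and consider deterministic algorithms that access the problem only through models with a linear objective and linear constraints on the criteria, without additional integer variables. Storing a constant number of points suffices to list all $N$ nondominated points with the worst-case optimal number $O(N^{\lfloor p/2\rfloor})$ of models. If the list must be sorted by a fixed nonnegative weighted sum of the criteria, this remains true exactly when $p$ is even and only one weight is positive. In all other cases, room for $s$ points allows $O(N^{\lfloor p/2\rfloor}(1+N/s))$ models, and this is optimal up to a factor $\log N$. We also determine the worst case of the archive-based algorithm of Lokman and Köksalan, whose published bound is $O(N^{p-1})$. If ties are broken and submodels are examined lexicographically, it solves at most $3N+1$ models for $p=3$, and $\Theta(N^{\lceil p/2\rceil})$ models in the worst case for $p\ge4$.

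**Keywords** Multiple criteria · Integer programming · Nondominated point · Time–space trade-off

## 1 Introduction

The nondominated points of a multi-objective integer program are usually generated by solving a sequence of single-objective models. Algorithms are compared by the number of models they solve, as a function of the number $N$ of nondominated points and the number $p$ of objectives. Their memory has received less attention, although $N$ can be exponential in the size of the problem.

Sylva and Crema (2004) generate the points in non-increasing order of a positive weighted sum, and exclude every known point with binary variables. Lokman and Köksalan (2013) use the order of a single criterion instead. Their Algorithm 2 replaces the binary variables by a family of submodels with bounds on the criteria. It keeps an archive of solved submodels and skips those whose answers can be inferred. They prove a bound of $O(N^{p-1})$ models, but observe only 2.13 models per point on average for $p=3$, and attribute the difference to the archive. Dächert and Klamroth (2015) note the gap between the proved and the observed behavior. To our knowledge, it has not been closed.

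Other algorithms also gain from memory. Özlen et al. (2014) accelerate the $O(N^{p-1})$ recursion of Özlen and Azizoğlu (2009) by storing solved models. Dächert and Klamroth (2015) obtain a linear bound for $p=3$, and Klamroth et al. (2015) obtain $O(N^{\lfloor p/2\rfloor})$ for every $p$, by maintaining the corners of the unexplored region. Prinz et al. (2026) arrange the models in a tree whose branches can be explored in parallel. A path in such a tree can have length $N$.

De Loera et al. (2009) list the nondominated points in a prescribed order with polynomial space and delay, but they require a fixed number of variables. We know of no general algorithm that attains $O(N^{\lfloor p/2\rfloor})$ models while storing a constant number of points, and of no lower bound that relates models to memory.

In this paper, we ask what memory buys when the points are to be listed in order. We consider deterministic algorithms whose models are linear in the criteria and have no additional integer variables, with $p\ge3$ fixed. We obtain three results.

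1. A constant number of stored points and $O(N^{\lfloor p/2\rfloor})$ models suffice for an unsorted list. For even $p$, they also suffice for a list sorted by one criterion. No amount of memory improves this worst-case order.
2. If $p$ is odd, or if the list is sorted by a weighted sum of at least two criteria, an algorithm with $S$ bits of memory needs $\Omega(N^{\lfloor p/2\rfloor+1}/(S+\log N))$ models in the worst case. We match the resulting trade-off up to a factor $\log N$.
3. With lexicographic conventions, Algorithm 2 solves at most $3N+1$ models for $p=3$, and the coefficient 3 is best possible. For $p\ge4$ its worst case is $\Theta(N^{\lceil p/2\rceil})$. It is therefore of optimal order for $p=3$ and for even $p$, and loses a factor $N$ for odd $p\ge5$.

Thus, with constant memory, passing from the order of Sylva and Crema to that of Lokman and Köksalan saves a factor of nearly $N$ when $p$ is even, and at most a logarithmic factor when $p$ is odd.

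Section 2 contains the algorithms. Section 3 contains the lower bounds and the analysis of Algorithm 2, and Sect. 4 concludes.

## 2 Exact algorithms with limited memory

### 2.1 Definitions and some theory

We maximize $\mathbf z(\mathbf x)=(z_1(\mathbf x),\dots,z_p(\mathbf x))$ over $\mathbf x\in\mathbf X$. The set $Y=\mathbf z(\mathbf X)$ is a nonempty subset of $\{0,\dots,M-1\}^p$, where $M\ge2$ is known. Every such subset arises from a 0–1 program that selects one of finitely many items.

Inequalities between vectors, strict or not, hold in every component. A point of a set is *nondominated* if no other point of the set is greater than or equal to it. We write $N$ for the number of nondominated points of $Y$, and $r=\lfloor p/2\rfloor$.

Let $\boldsymbol\lambda\ne\mathbf 0$ be a fixed vector of nonnegative integers. A list is in *$\boldsymbol\lambda$-order* if $\boldsymbol\lambda\cdot\mathbf z$ is non-increasing along it. Hidden constants may depend on $p$ and $\boldsymbol\lambda$.

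A *model* is a problem
$$\text{Max }\ \mathbf c\cdot\mathbf z(\mathbf x)\quad\text{subject to}\quad \mathbf z(\mathbf x)\in D,\ \ \mathbf x\in\mathbf X,$$
where $D\subseteq\mathbb R^p$ is a polyhedron. The solver reports infeasibility or returns the objective vector of an optimal solution of its choice. An algorithm learns about $Y$ only from these answers. It must print each nondominated point once and nothing else, and it cannot read what it has printed.

An algorithm *with $S$ bits* has at most $2^S$ states, including a fixed initial state. In each step, the state determines a model. The state and the answer then determine the points to be printed and the next state, or termination. A *word* consists of $O(\log M)$ bits, enough for one point. We do not count the workspace of the solver, which is released after each model.

Let $F$ be a finite set of nonnegative integer vectors of dimension $q$. We say that $F$ has *no ties* if distinct points differ in every component. A vector $\mathbf u\in\{-1,0,1,\dots\}^q$ is *free* if no $\mathbf y\in F$ satisfies $\mathbf y>\mathbf u$. A *corner* is a minimal free vector. Corners are the local bounds of Klamroth et al. (2015).

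Every free vector is greater than or equal to a corner, and the corners depend only on the nondominated points of $F$. A free vector is a corner exactly when each component $u_j\ge0$ has a *defining point*, that is, a point $\mathbf y^j\in F$ with
$$y^j_j=u_j,\qquad y^j_i>u_i\quad(i\ne j).$$

Let $\Phi_q(n)$ be the largest number of corners of a set of at most $n$ points. We use two published results for sets without ties. Such a set has $O(n^{\lfloor q/2\rfloor})$ corners for fixed $q$ (Kaplan et al. 2008; Klamroth et al. 2015). For $q=3$, a set of $n$ mutually nondominated points has exactly $2n+1$ corners (Dächert and Klamroth 2015). It follows that, with or without ties,
$$\Phi_q(n)=O(n^{\lfloor q/2\rfloor}),\qquad \Phi_3(n)\le 2n+1.\tag{1}$$
Indeed, number the points $t=0,\dots,n-1$ and replace the $t$th point $\mathbf y$ by $n\mathbf y+t\mathbf 1$, which removes all ties. If $\mathbf u$ is an old corner, then $n\mathbf u+(n-1)\mathbf 1$ is free for the new set and lies above a new corner $\mathbf u'$. The vector $\lfloor\mathbf u'/n\rfloor\le\mathbf u$ is free for the old set, so it equals $\mathbf u$. Distinct old corners therefore give distinct new ones.

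### 2.2 Background

We restate Algorithm 2 of Lokman and Köksalan (2013). Rank the points first by $z_p$, then by $z_1+\dots+z_{p-1}$, and finally lexicographically. The first two keys are those of their augmented objective, and the third is our convention for the remaining ties. On $\{0,\dots,M-1\}^p$ this ranking is induced by a linear function. Let $\mathbf z^1,\dots,\mathbf z^N$ be the nondominated points from best to worst.

A point *satisfies* a nonnegative integer vector $\mathbf b=(b_1,\dots,b_{p-1})$ if $z_j\ge b_j$ for all $j<p$. Thus $b_j=0$ imposes no bound. The submodel $(P^{\mathbf b})$ finds the best point that satisfies $\mathbf b$. Its answer is $\mathbf z^{\iota(\mathbf b)}$, where
$$\iota(\mathbf b)=\min\{t:\mathbf z^t\text{ satisfies }\mathbf b\},$$
and $\iota(\mathbf b)=N+1$ stands for infeasibility. The function $\iota$ is nondecreasing.

Once $\mathbf z^1,\dots,\mathbf z^n$ are known, the algorithm examines the set $K_n$ of vectors $\mathbf b$ such that

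- (i) $\iota(\mathbf b)>n$;
- (ii) for each $j<p$, either $b_j=0$, or $b_j=z^t_j+1$ for some $t\le n$ with $z^t_i\ge b_i$ for all $i<j$.

These are the vectors of their Proposition 3. For $j<p-1$, condition (ii) is their rule for combining known points. For $j=p-1$, conditions (i) and (ii) together select the smallest bound that excludes the remaining known points.

**Algorithm 2**

*Step 0.* Set $n=0$ and start with an empty archive.

*Step 1.* Examine the vectors $\mathbf b\in K_n$ in lexicographically increasing order. If an archived $\mathbf b'\le\mathbf b$ is infeasible or has an answer that satisfies $\mathbf b$, reuse that answer. Otherwise solve $(P^{\mathbf b})$ and archive the result.

*Step 2.* If all these submodels are infeasible, stop. Otherwise the best answer is $\mathbf z^{n+1}$. Print it, increase $n$ by one, and go to Step 1.

For $p=3$, the order in Step 1 is the one the authors use. They do not spell out the order for larger $p$, and we take its lexicographic extension. The archive test succeeds exactly when some solved $\mathbf b'\le\mathbf b$ has $\iota(\mathbf b')=\iota(\mathbf b)$.

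### 2.3 Development of Algorithm A

Our first algorithm visits all corners while remembering only the current one. Its moves are the pivots of Scarf (1967), which Milowski (2004) used to enumerate the corners of an explicitly given set; see also Dächert et al. (2017). The test for a downward move is that of Klamroth et al. (2015). A tree of models with a local rule against duplicates is due to Prinz et al. (2026). We add the observation that the solver can also compute the way back, with one model. The tree can then be traversed by reverse search (Avis and Fukuda 1996) without storing any list.

We first remove ties. Define
$$f_j(\mathbf z)=M^pz_j+\sum_{i=1}^pM^{p-i}z_i,\qquad j=1,\dots,p .$$
The sum is less than $M^p$ and determines $\mathbf z$. Hence $\mathbf f(Y)$ has no ties, and $z_j>z'_j$ implies $f_j(\mathbf z)>f_j(\mathbf z')$. Moreover, $\mathbf z$ dominates $\mathbf z'$ if and only if $\mathbf f(\mathbf z)>\mathbf f(\mathbf z')$.

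Let $F$ be a nonempty set without ties in dimension $q\ge2$. To *reset* component $j$ of $\mathbf u$, we find the point $\mathbf y^j$ that maximizes $y_j$ over $\{\mathbf y\in F:y_i>u_i\text{ for all }i\ne j\}$ and put $u_j=y^j_j$. If there is no such point, we put $u_j=-1$. This is the smallest value of $u_j$ that makes $\mathbf u$ free. For $F=\mathbf f(Y)$, a reset takes one model with $p-1$ additional constraints.

The *root* is the corner $(-1,\dots,-1,\max_{\mathbf y\in F}y_q)$. Every other corner has $u_l\ge0$ for some $l<q$. We define two moves at a corner $\mathbf u$ with defining points $\mathbf y^j$.

- **Down$_l$**, for $l<q$, is allowed if $u_q\ge0$ and $y^i_l>y^q_l$ for every $i\notin\{l,q\}$ with $u_i\ge0$. It sets $u_l\leftarrow y^q_l$ and $\mathbf y^l\leftarrow\mathbf y^q$, and then resets component $q$.
- **Up** is allowed if $\mathbf u$ is not the root. Among the indices $l<q$ with $u_l\ge0$, it selects the one with the smallest $y^l_q$. It sets $u_q\leftarrow y^l_q$ and $\mathbf y^q\leftarrow\mathbf y^l$, and then resets component $l$.

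**Proposition 1** *Each move leads to a corner and its defining points. Down$_l$ takes $\mathbf u$ to $\mathbf v$ if and only if Up takes $\mathbf v$ to $\mathbf u$ and selects $l$. The moves form a tree on all corners.*

*Proof* The result of a move is free, and the reset supplies the defining point of the reset component.

Suppose Down$_l$ takes $\mathbf u$ to $\mathbf v$, and let $\mathbf y^j$ denote the defining points of $\mathbf u$. A point that competes in the reset exceeds $\mathbf u$ in the first $q-1$ components and differs from $\mathbf y^q$. Since $\mathbf u$ is free and there are no ties, $v_q<u_q$. Hence $\mathbf y^q$ defines $v_l$. For $i\notin\{l,q\}$, the point $\mathbf y^i$ still defines $v_i$, because $y^i_l>v_l$ and $y^i_q>u_q>v_q$. So $\mathbf v$ is a corner. Since $y^i_q>u_q=y^q_q$, Up at $\mathbf v$ selects $l$ and restores $u_q$. Its reset restores $u_l$, by the minimality of $\mathbf u$.

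Conversely, suppose Up takes $\mathbf v$ to $\mathbf u$ and selects $l$, and let $\mathbf y^j$ now denote the defining points of $\mathbf v$. Then $u_q=y^l_q>v_q$, and the same argument gives $u_l<v_l$. Hence $\mathbf y^l$ defines $u_q$. For $i\notin\{l,q\}$, the point $\mathbf y^i$ defines $u_i$, because $y^i_q>u_q$ by the choice of $l$, and $y^i_l>v_l>u_l$. So $\mathbf u$ is a corner. The inequalities $y^i_l>v_l=y^l_l$ show that Down$_l$ is allowed at $\mathbf u$. It restores $v_l$ and then $v_q$.

Finally, Up increases the last component, so repeating it leads from any corner to the root. □

A point may define the last component of several corners. To print it only once, we call a corner *leading* if $u_q\ge0$ and $y^l_i>y^q_i$ whenever $l<i<q$ and $u_l\ge0$.

**Proposition 2** *The map that sends a leading corner to its defining point $\mathbf y^q$ is a bijection onto the nondominated points of $F$.*

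*Proof* A point dominating $\mathbf y^q$ would exceed $\mathbf u$, so $\mathbf y^q$ is nondominated. Given a nondominated $\mathbf y$, put $u_q=y_q$ and define successively
$$u_l=\max\{w_l:\ \mathbf w\in F,\ w_i>u_i\ (i<l),\ w_i>y_i\ (i>l)\},\qquad l=1,\dots,q-1,\tag{2}$$
where the maximum of the empty set is $-1$.

The vector $\mathbf y$ is free. If $(u_1,\dots,u_{l-1},y_l,\dots,y_q)$ is free, then every $\mathbf w$ in (2) has $w_l\le y_l$ and differs from $\mathbf y$. So $u_l<y_l$, and $(u_1,\dots,u_l,y_{l+1},\dots,y_q)$ is free. By induction, $\mathbf u$ is free. The maximizers in (2), together with $\mathbf y$, are defining points, and they show that $\mathbf u$ is a leading corner.

Now let $\mathbf u$ be any leading corner with $\mathbf y^q=\mathbf y$. Every $\mathbf w$ in (2) has $w_l\le u_l$, since $\mathbf u$ is free. If $u_l\ge0$, then $\mathbf y^l$ is one of these points. Hence $\mathbf u$ satisfies (2), which determines it. □

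**Algorithm A**

*Step 0.* Find the root with one reset. Print $\mathbf y^q$ and set $l=1$.

*Step 1.* If $l=q$, go to Step 2. If Down$_l$ is not allowed, increase $l$ by one. Otherwise perform it, print $\mathbf y^q$ if the new corner is leading, and set $l=1$. Repeat Step 1.

*Step 2.* If the current corner is the root, stop. Otherwise perform Up, set $l$ to the selected index plus one, and go to Step 1.

The algorithm traverses each edge of the tree twice, so it uses $2U-1$ resets if there are $U$ corners. It stores $q$ points and an index. We apply it to $F=\mathbf f(Y)$ and print the original objective vectors.

**Corollary 1** *Algorithm A lists all nondominated points with $O(1)$ words and at most $2\Phi_p(N)-1=O(N^r)$ models. For $p=3$ it solves at most $4N+1$ models.*

We illustrate the moves on the knapsack example of Lokman and Köksalan (2013, Table 1). Its eight nondominated points have no ties, so we write $\mathbf z$ in place of $\mathbf f(\mathbf z)$. The root gives $(256,294,336)$. Down$_1$ imposes $z_1>256$ and finds $(273,337,331)$, which is not printed because $294<337$. A second Down$_1$ imposes $z_1>273$ and finds $(275,271,328)$, which is printed because $337>271$.

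The first point has now been forgotten. When the algorithm later moves up from this corner, it maximizes $z_1$ subject to $z_3>331$ and recovers that point. The complete run visits 17 corners and solves 33 models, compared with 18 models for Algorithm 2.

### 2.4 Development of Algorithms B and C

Repeated runs of Algorithm A give a sorted list. Order the points by decreasing $\boldsymbol\lambda\cdot\mathbf z$, breaking ties by $f_p$, and choose an integer $s\ge1$.

**Algorithm B**

*Step 1.* Run Algorithm A without printing. Among the points it reports that come after the last printed point, retain the first $s$ in the chosen order. In the first run all points are eligible.

*Step 2.* Print the retained points in order and remember the last one. Stop if there were fewer than $s$. Otherwise go to Step 1.

**Proposition 3** *Algorithm B lists all nondominated points in $\boldsymbol\lambda$-order with $O(s)$ words and $O(N^r(1+N/s))$ models.*

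*Proof* There are $\lfloor N/s\rfloor+1$ runs, and Corollary 1 applies to each. □

When the order is that of one criterion, say $z_p$, there is another way. As in Algorithm 2, the next point depends only on the first $p-1$ components of the earlier points. We can regenerate the corners of this projection from the last printed point alone. Write $\bar{\mathbf f}=(f_1,\dots,f_{p-1})$.

**Algorithm C**

*Step 0.* Maximize $f_p$ over $Y$. Print the answer and call it $\mathbf z^*$.

*Step 1.* Run Algorithm A, without printing, in dimension $q=p-1$ on
$$F^*=\{\bar{\mathbf f}(\mathbf z):\mathbf z\in Y,\ f_p(\mathbf z)\ge f_p(\mathbf z^*)\}.$$
At the first visit to each corner $\mathbf u$, maximize $f_p$ over $\{\mathbf z\in Y:\bar{\mathbf f}(\mathbf z)>\mathbf u\}$. Retain only the best answer.

*Step 2.* If all these models were infeasible, stop. Otherwise print the retained point, call it $\mathbf z^*$, and go to Step 1.

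**Proposition 4** *Algorithm C lists all nondominated points in non-increasing order of $z_p$ with $O(1)$ words. After the $n$th point, it solves $O(n^{\lfloor(p-1)/2\rfloor})$ models before it prints the next point or stops. It solves $O(N^{\lceil p/2\rceil})$ models in total.*

*Proof* Suppose that the $n$ nondominated points with the largest values of $f_p$ have been printed. Let $R$ be the set of $\mathbf z\in Y$ such that no member of $F^*$ is greater than or equal to $\bar{\mathbf f}(\mathbf z)$. Then $\mathbf z\in R$ exactly when $\bar{\mathbf f}(\mathbf z)-\mathbf 1$ is free, that is, when $\bar{\mathbf f}(\mathbf z)>\mathbf u$ for some corner $\mathbf u$. So Step 1 maximizes $f_p$ over $R$.

No printed point is in $R$. Every unprinted nondominated point is in $R$, since otherwise a point contributing to $F^*$ would dominate it. A point of $Y$ that dominates a member of $R$ is itself in $R$, so the maximizer is nondominated. It is therefore the next point, and $R$ is empty exactly when $n=N$.

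Each nondominated point of $F^*$ is the image of a printed point, so $F^*$ has at most $\Phi_{p-1}(n)$ corners. A reset on $F^*$ takes one model. Step 1 thus solves fewer than $3\Phi_{p-1}(n)$ models. The bounds follow from (1) and $1+\lfloor(p-1)/2\rfloor=\lceil p/2\rceil$. □

For even $p$, the total is $O(N^r)$. We show next that this is the only case in which a sorted list is as cheap as an unsorted one under constant memory.

## 3 Worst-case performance

### 3.1 Lower bounds for all algorithms

We hide points in the zones of a product of staircases, the usual construction of sets with many corners (see Kaplan et al. 2008). The steps are spaced so that no model, whatever its objective and constraints, reveals more than one zone. We then apply the method that Borodin and Cook (1982) introduced for sorting; see also Beame (1991).

Assume that $p$ is odd or that $\boldsymbol\lambda$ has at least two positive components. Renumber the criteria so that $\lambda_p>0$ and, if $p$ is even, also $\lambda_{p-1}>0$. For a large integer $m$, put
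$$h=\lfloor m/4\rfloor,\qquad \alpha_k=(2m^2+1)k+k^2\quad(0\le k\le m),\qquad \Delta=2\alpha_m\sum_j\lambda_j+2 .$$
No $\alpha_l$ is the average of two distinct terms. Indeed, $\alpha_k+\alpha_{k'}=2\alpha_l$ gives $(2m^2+1)(k+k'-2l)=2l^2-k^2-k'^2$. The right side has absolute value at most $2m^2$, so both sides vanish, and this forces $k=k'$.

Let $\sigma_j=2$ for $j\le2r$, except that for even $p$ we take
$$\sigma_{p-1}=(2h\Delta+2)\lambda_p,\qquad\sigma_p=(2h\Delta+2)\lambda_{p-1}.$$
A *zone* is a vector $\mathbf k\in\{0,\dots,m\}^r$, and there are $G=(m+1)^r$ zones. Define $\mathbf v(\mathbf k)$ by
$$v_{2i-1}=\sigma_{2i-1}\alpha_{k_i},\qquad v_{2i}=\sigma_{2i}(\alpha_m-\alpha_{k_i}),\qquad i=1,\dots,r,$$
with $v_p=0$ if $p$ is odd. The *candidate* in zone $\mathbf k$ with *label* $t\in\{1,\dots,h\}$ is $\mathbf v(\mathbf k)+t\Delta\mathbf e_p$, where $\mathbf e_p$ is the last unit vector. All components of all candidates are even. The largest of them is $H=O(m^7)$.

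For $1\le i\le r$ and $0\le l<m$, let $\mathbf a(i,l)$ have components
$$a_{2i-1}=\sigma_{2i-1}\alpha_{l+1}-1,\qquad a_{2i}=\sigma_{2i}(\alpha_m-\alpha_l)-1,$$
and $H$ elsewhere. Let $Y_0$ consist of the nonnegative integer vectors that are less than or equal to some $\mathbf a(i,l)$.

An instance is obtained by assigning the $h$ labels to distinct zones and adding the corresponding $h$ candidates, called *hidden points*, to $Y_0$. The *content* of a zone is its label, or a blank if it has none.

**Proposition 5** *Each such instance has at most $(r+1)m$ nondominated points. They include the hidden points, which appear in $\boldsymbol\lambda$-order by decreasing label. For every model there is a zone, depending only on the model, whose content determines a valid answer.*

*Proof* No candidate lies in $Y_0$. A candidate in zone $\mathbf k$ exceeds $\mathbf a(i,l)$ in component $2i-1$ if $k_i>l$, and in component $2i$ if $k_i\le l$.

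In contrast, the midpoint of two candidates in different zones $\mathbf k,\mathbf k'$ lies in $Y_0$. It is an integer vector with components at most $H$. Choose $i$ with $k_i\ne k'_i$, and let $\mu=(\alpha_{k_i}+\alpha_{k'_i})/2$. Since $\mu$ is not a term of the sequence, there is an $l$ with
$$\alpha_l+\tfrac12\le\mu\le\alpha_{l+1}-\tfrac12 .$$
Component $2i-1$ of the midpoint is then at most $\sigma_{2i-1}\alpha_{l+1}-1$. Component $2i$ is at most $\sigma_{2i}(\alpha_m-\alpha_l)-\sigma_{2i}/2$, plus $h\Delta$ if $2i=p$. In that case $\sigma_p/2\ge h\Delta+1$. So the midpoint is less than or equal to $\mathbf a(i,l)$.

A hidden point is not dominated by a point of $Y_0$, because it would then belong to $Y_0$. Nor is it dominated by another hidden point, because it would then lie below their midpoint. All other nondominated points are among the $rm$ points $\mathbf a(i,l)$.

The value $\boldsymbol\lambda\cdot\mathbf v(\mathbf k)$ varies by less than $\Delta$ over the zones. This is because the components with $\sigma_j=2$ contribute between $0$ and $\Delta-2$, and for even $p$ the last two components contribute a constant. As $\lambda_p\ge1$, a larger label gives a strictly larger weighted sum.

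Finally, consider a model with objective $\mathbf c$ and polyhedron $D$. If $D$ contains no candidate, an answer is determined by $Y_0$. Otherwise, fix a candidate $\mathbf w\in D$ that maximizes $\mathbf c$ among all candidates in $D$, hidden or not. Let $\mathbf w'\in D$ be a hidden point in another zone. Then $(\mathbf w+\mathbf w')/2$ lies in $Y_0\cap D$ and is at least as good as $\mathbf w'$. The solver may therefore ignore all hidden points outside the zone of $\mathbf w$. It returns the lexicographically largest optimum among the remaining points, or reports infeasibility if none lies in $D$. □

**Proposition 6** *Consider the instances with at most $N$ nondominated points, for a suitable $M=O(N^7)$.*

*(a) Every algorithm that lists all nondominated points solves $\Omega(N^r)$ models in the worst case.*

*(b) If $p$ is odd or $\boldsymbol\lambda$ has at least two positive components, every algorithm with $S$ bits that lists them in $\boldsymbol\lambda$-order solves*
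$$\Omega\!\left(N^r\left(1+\frac{N}{S+\log N}\right)\right)$$
*models in the worst case.*

*Proof* Take $m=\lfloor N/(r+1)\rfloor$. For (a), use the construction with $\boldsymbol\lambda=\mathbf 1$. Assign the labels to distinct zones uniformly at random, and let the solver answer as in Proposition 5. Each model can then be simulated by inspecting one zone.

Suppose that a procedure inspects at most $\tau\le G$ zones, chosen adaptively. The contents of the distinct zones it inspects are drawn uniformly without replacement. Hence, for any $\kappa$ specified labels,
$$\Pr(\text{the zones of all these labels are inspected})\le\binom{\tau}{\kappa}\Big/\binom{G}{\kappa}\le(\tau/G)^\kappa.\tag{3}$$

(a) Let the algorithm always solve at most $T$ models. Simulate it, and then inspect the zone of the candidate with label 1 that it prints. This finds label 1 with probability one, so $T+1\ge G=\Omega(N^r)$ by (3).

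(b) Put $\kappa=S+\lceil\log_2h\rceil+1$. If $\kappa>h/2$, then $N/(S+\log N)=O(1)$ and (a) suffices. Assume $\kappa\le h/2$, and let $L=\lfloor G/4\rfloor$.

For a state $\omega$ and a label $t\ge\kappa$, let $E(\omega,t)$ be the following event. When started in $\omega$ and run for at most $L$ steps, the algorithm prints the hidden points with labels $t,t-1,\dots,t-\kappa+1$, and no other candidates with these labels.

Simulate these steps. Then, for each of these labels, inspect the zone of the first candidate printed with it, if there is one. This makes at most $L+\kappa\le G/2$ inspections, and it finds all $\kappa$ labels whenever $E(\omega,t)$ occurs. By (3), $\Pr(E(\omega,t))\le2^{-\kappa}$. There are at most $2^Sh$ such events, and $2^Sh\,2^{-\kappa}\le1/2$. So there is an instance on which none occurs.

Divide the run on this instance into phases of $L$ steps, the last possibly shorter. The hidden points are printed by decreasing label, so each phase prints fewer than $\kappa$ of them. There are therefore more than $h/\kappa\ge2$ phases, and the number of models is at least
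$$\left(\frac h\kappa-1\right)L\ \ge\ \frac{hL}{2\kappa}\ =\ \Omega\!\left(\frac{N^{r+1}}{S+\log N}\right).$$
Together with (a), this proves (b). □

On these instances a word has $O(\log N)$ bits. Propositions 3, 4 and 6 therefore give our main conclusion.

**Corollary 2** *An algorithm that lists the nondominated points of every instance in $\boldsymbol\lambda$-order with $O(1)$ words and $O(N^r)$ models exists if and only if $p$ is even and $\boldsymbol\lambda$ has exactly one positive component. In all other cases, $O(N^r)$ models require $\Omega(N)$ bits, and the worst-case number of models of Algorithm B is within a factor $O(\log N)$ of the best possible with $O(s)$ words.*

### 3.2 The number of models solved by Algorithm 2

We use the notation and the lexicographic conventions of Sect. 2.2. A *cell* is the set of all bound vectors with a given value of $\iota$. If two comparable vectors lie in a cell, so does every vector between them. An examined vector is skipped exactly when a vector less than or equal to it in the same cell has been examined before.

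Call the minimal vectors of the cells *essential*. The map $\mathbf b\mapsto(\mathbf b-\mathbf 1,\,N-\iota(\mathbf b))$ is a bijection from the essential vectors to the corners of
$$\{(z^t_1,\dots,z^t_{p-1},N-t):1\le t\le N\}.\tag{4}$$
Indeed, $N-\iota(\mathbf b)$ is the smallest last component that makes the image free. The other components are minimal exactly when lowering any positive $b_j$ decreases $\iota$.

Every essential vector $\mathbf b$ is solved. The defining points of its corner show that $\mathbf b\in K_{\iota(\mathbf b)-1}$, and no smaller vector lies in its cell. It remains to count the other solved vectors. We treat $p=3$ first and then general $p$.

**Proposition 7** *For $p=3$, Algorithm 2 solves at most $3N+1$ models. For infinitely many $N$, there are instances on which it solves $3N-O(\sqrt N)$ models.*

*Proof* Assign to each solved $\mathbf b\in K_n$ an essential $\mathbf e\le\mathbf b$ in its cell. We claim that $e_2=b_2$. If $b_2>0$, then $b_2=z^t_2+1$ for some $t\le n$ with $z^t_1\ge b_1\ge e_1$. Since $\iota(\mathbf e)>n$, this point does not satisfy $\mathbf e$, so $e_2\ge b_2$.

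By (1), at most $2N+1$ solved vectors are the first to receive their essential vector. Consider any other solved vector $\mathbf b$, solved in iteration $n$. Some $\mathbf b'$ with the same essential vector was solved before it, in iteration $n'\le n$. Then $b'_2=b_2$, and $b_1<b'_1$ because $\mathbf b$ was not skipped. The order of examination gives $n'<n$.

The vector $\mathbf b$ meets condition (i) for $K_{n-1}$. It also meets (ii) for $j=2$, because $\mathbf b'$ does. But $\mathbf b\notin K_{n-1}$, or it would have been skipped. Hence $b_1=z^n_1+1$. Only one vector of $K_n$ has this first component, so there are at most $N$ such additional vectors.

For the second statement, take the $N=m(m+1)$ points $\mathbf z(i,k)$, with $1\le i\le m$ and $0\le k\le m$, given by
$$z_1=\begin{cases}(m+2)i+k,&k\ge1,\\(m+2)i+m+1,&k=0,\end{cases}\qquad z_2=m(k+1)-i,\qquad z_3=N-mk-i .$$
They have no ties, and $z_3$ decreases in the lexicographic order of $(k,i)$. Of two points, the later one has the larger $z_1$ if their values of $k$ agree, and the larger $z_2$ otherwise. So all are nondominated, and there are $2N+1$ essential vectors.

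For $1\le i,k\le m-1$, let
$$\mathbf b=\big(z_1(i,0)+1,\ z_2(i+1,k)+1\big).$$
Its answer is $\mathbf z(i+1,k+1)$, and it first belongs to $K_n$ when $\mathbf z^n=\mathbf z(i+1,k)$.

Let $\mathbf b'\le\mathbf b$ lie in the same cell and be examined no later than iteration $n$. It excludes $\mathbf z(i+1,k)$, so $b'_2=b_2$. It excludes $\mathbf z(i,k+1)$, so $b'_1>z_1(i,k+1)$. The only known point with first component in $[z_1(i,k+1),z_1(i,0)]$ is $\mathbf z(i,0)$. Hence $\mathbf b'=\mathbf b$, and $\mathbf b$ is solved.

The vector $\mathbf b$ is not essential, since the smaller vector $(z_1(i,k+1)+1,b_2)$ has the same answer. The total is at least $2N+1+(m-1)^2=3N-O(\sqrt N)$. □

In the knapsack example, the 18 solved vectors are the 17 essential ones and $(254,338)$. The latter is solved two iterations before the smaller vector $(241,338)$ of the same cell becomes available. For odd $p\ge5$, this effect can be repeated often enough to raise the exponent.

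**Proposition 8** *For every fixed $p\ge4$, the worst-case number of models solved by Algorithm 2 is $\Theta(N^{\lceil p/2\rceil})$.*

*Proof* We begin with the upper bound. Iteration 0 solves one model. A vector solved in iteration $n\ge1$ is not in $K_{n-1}$, although it meets (i) for that set. By (ii), it has $b_j=z^n_j+1$ for some $j<p$.

Fix $n$ and $j$, and consider the slice of all vectors with $b_j=z^n_j+1$. To each vector $\mathbf b$ of this slice solved in iteration $n$, assign a vector $\mathbf e\le\mathbf b$ that is minimal in the intersection of its cell with the slice.

Suppose that two such vectors $\mathbf b\ne\mathbf b'$ receive the same $\mathbf e$, and let $\mathbf b''$ be their componentwise minimum. Since $\mathbf e\le\mathbf b''\le\mathbf b$, the vector $\mathbf b''$ lies in their cell and meets (i). It also meets (ii): each of its components comes from $\mathbf b$ or $\mathbf b'$, and the point supplying that component still satisfies the preceding bounds. Hence $\mathbf b''\in K_n$. It differs from one of the two vectors, say $\mathbf b$, and is examined before it. Then $\mathbf b$ is skipped, a contradiction.

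The assignment is therefore injective. Keep the points of (4) whose $j$th component exceeds $z^n_j$, and delete that component. By the correspondence used for essential vectors, the possible vectors $\mathbf e$ correspond to the corners of this set in dimension $p-1$. The total number of models is thus at most
$$1+N(p-1)\Phi_{p-1}(N)=O(N^{\lceil p/2\rceil}).$$

For even $p$, the lower bound follows from Proposition 6(a), since each submodel is a model with at most one optimal point.

Now let $p=2r+1$ with $r\ge2$. Put $H=2m+2$, and take the $N=(r+2)m+1$ points of Table 1.

**Table 1** The instance for odd $p\ge5$, with $1\le k\le m$

| Point | Components that differ from $H$ |
|---|---|
| $\mathbf a(i,k)$, $2\le i\le r$ | $z_i=k,\quad z_{i+r}=m+1-k$ |
| $\mathbf c(k)$ | $z_1=H+m+1-k,\quad z_{r+1}=k,\quad z_{2r}=0$ |
| $\mathbf g(k)$ | $z_1=m+1-k,\quad z_2=H+k,\quad z_{2r}=0,\quad z_p=H-k$ |
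| $\mathbf o$ | $z_1=0,\quad z_p=m+1$ |
| $\mathbf w(k)$ | $z_{r+1}=k,\quad z_p=m+1-k$ |

All these points are nondominated. Within each family, one component increases with $k$ and another decreases. Only the points $\mathbf c(k)$ have $z_1>H$, and only the points $\mathbf g(k)$ have $z_2>H$. These two families have $z_{2r}=0$, so they dominate none of the remaining points. The remaining families $\mathbf a(i,\cdot)$, $\mathbf o$ and $\mathbf w(\cdot)$ are below $H$ in components $i$, $1$ and $r+1$, respectively, where the other remaining families equal $H$.

The algorithm finds the points $\mathbf a$ and $\mathbf c$ first. They are followed by $\mathbf g(1),\dots,\mathbf g(m)$, then $\mathbf o$, and then $\mathbf w(1),\dots,\mathbf w(m)$. For $k_1,\dots,k_{r+1}\in\{1,\dots,m-1\}$, define
$$b_1=m+2-k_1,\qquad b_i=k_i+1\quad(2\le i\le r+1),\qquad b_{i+r}=m+1-k_i\quad(2\le i\le r).$$
Only the points $\mathbf w(k)$ with $k>k_{r+1}$ satisfy $\mathbf b$, so its answer is $\mathbf w(k_{r+1}+1)$.

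Let $\mathbf z^n=\mathbf g(k_1)$. Then $\mathbf b\in K_n$. In condition (ii), component 1 is supplied by $\mathbf g(k_1)$ and component $r+1$ by $\mathbf c(k_{r+1})$. For $2\le i\le r$, components $i$ and $i+r$ are supplied by $\mathbf a(i,k_i)$ and $\mathbf a(i,k_i+1)$. The value $b_1$ is not available in any earlier iteration.

Let $\mathbf b'\le\mathbf b$ lie in the same cell and be examined no later than iteration $n$. It excludes $\mathbf o$, so $b'_1>0$. Among the known points, $\mathbf g(k_1)$ has the smallest first component, so $b'_1=b_1$. It also excludes $\mathbf a(i,k_i)$, $\mathbf a(i,k_i+1)$ and $\mathbf w(k_{r+1})$. These points violate only the bounds $b_i$, $b_{i+r}$ and $b_{r+1}$, respectively, and each does so by exactly one unit. Hence $\mathbf b'=\mathbf b$.

All $(m-1)^{r+1}=\Omega(N^{\lceil p/2\rceil})$ of these vectors are therefore solved. □

## 4 Conclusions

We determined, up to a logarithmic factor, how the number of models needed for a sorted list of nondominated points depends on memory. The result concerns deterministic algorithms with models that are linear in the criteria, for fixed $p\ge3$. Constant memory preserves the optimal order $N^{\lfloor p/2\rfloor}$ exactly when $p$ is even and the list follows a single criterion.

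The results also show what the archive of Lokman and Köksalan achieves under the lexicographic conventions. For three objectives it makes their algorithm linear, which no algorithm of this class can achieve for a sorted list without $\Omega(N)$ bits. For four or more objectives it gives the exponent $\lceil p/2\rceil$, which Algorithm C attains while storing a constant number of points.

Our results count models in the worst case, and we have not measured solution times. The factor $\log N$ between Propositions 3 and 6 remains open. The lower bounds do not cover models with additional integer variables or with constraints on individual decision variables. It would be useful to know how far such models can substitute for memory.
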